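# EXCHANGE-BASED CONFORMAL SCREENING: CALIBRATING ANY SCORE WITH A SINGLE SYNTHETIC POOL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening a prompt of a large language model (LLM) against $n$ real observations requires the null distribution of a nonconformity score, but the model supplies only samples. The standard remedy simulates about $1/\alpha$ data sets to test at level $\alpha$. We determine how much simulation is needed, assuming only independent sampling. We introduce *exchange screening*, which resamples $m$ batches from one pool of $n$ real and $N$ synthetic observations and compares two batches only on the observations they do not share. Its p-value is exactly uniform under the null for every score.

Our first contribution is an identity. Under every alternative, the expected p-value equals that of the perfectly calibrated test on $R$ real observations, up to a Monte Carlo term of at most $1/(2m+2)$. Here $R$ is hypergeometric with mean $nN/(n+N)$. For every pair of distributions, the likelihood-ratio score attains, as $m\to\infty$, the smallest expected p-value of any exact test.

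Our second contribution concerns prescribed errors. Take any test on $n_0$ observations with error probabilities $e^{-a},e^{-b}\le1/8$, where $b\le n_0$. Making it valid under every null with the same errors, using $N=\lambda n$ synthetic observations for an integer $\lambda\ge1$, takes
$$n\asymp n_0\Big(1+\frac{a}{b\log(1+\lambda)}+\frac{b}{a\lambda}\Big)$$
real observations in the worst case. Thus, when $a\asymp b$, one synthetic data set suffices at a constant-factor cost in real data.

## 1 INTRODUCTION

LLMs are increasingly used to simulate survey respondents, and their response distributions must be checked against scarce human data before use. Anonymous (2027) formulates this check as *conformal screening*. For each of $k$ candidate prompt mixtures, the real sample is scored against a synthetic reference sample of size $N$. That score is then ranked among the scores of $m$ further synthetic batches of size $n$. The test is exact for each candidate. For a smoothed Kullback–Leibler score on a compact domain, the authors give a sufficient separation of order $r_{n,N}^{-1/2}+m^{-1/2}$, where $r_{n,N}=nN/(n+N)$. They leave simultaneous error control across candidates open.

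Simultaneous control is expensive in this design. A rank among $m+1$ batches has power at most $(m+1)\alpha$ at level $\alpha$. Their MovieLens grid has $k=43{,}758$. At the Bonferroni level $0.05/k$, power $1/2$ would require over 400,000 generated batches per candidate. Classical Monte Carlo tests have the same bottleneck (Dwass, 1957; Barnard, 1963). Sequential stopping saves simulations only when the p-value is large (Besag & Clifford, 1991).

Permutation tests can reach small levels with few simulations, and have been used to calibrate scores learned from a reference sample (Tian et al., 2026). However, they evaluate the score on batches that mix real and synthetic points. An excellent score may be useless on such batches (Section 5.1). Existing power guarantees therefore rely on properties of the statistic, such as a U-statistic form or subadditivity (Kim et al., 2022; Dobriban, 2022). The best permutation test against a simple alternative is classical (Lehmann & Stein, 1949), and error exponents are known on fixed finite alphabets (Gutman, 1989). For e-processes that score one observation at a time, Bortolato (2026) finds that, locally, one draw per observation halves the growth rate. These results do not say what is lost when an *arbitrary* batch-level score is calibrated from a limited synthetic sample.

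We answer this question by comparing batches in pairs and discarding the observations that a pair shares. When the real batch is one of the two, a purely real subsample meets a purely synthetic one, so the score is never needed to perform well on mixed data. The comparisons form a tournament that need not be transitive. Such tournaments underlie the jackknife+ (Barber et al., 2021) and the regression test of Guan (2024), where they cost a factor of two in the level. We avoid this factor by ranking with randomized QuickSort, using an identity of Ailon & Mohri (2008). Our main contributions are as follows.

- **An exact law for every score.** Exchange screening is exactly valid. Apart from a Monte Carlo term, its expected p-value is that of perfect calibration at a random sample size with mean $r_{n,N}$ (Theorem 1). No support, smoothness or density-ratio condition is needed.
- **Optimality among exact tests.** In expected p-value, every exact test is matched by an exchange test as $m\to\infty$, at all alternatives simultaneously. The law above cannot be improved for any pair of distributions (Theorem 3). Two-sample testing thereby reduces without loss to a classification problem. A related equivalence was known at constant error probability (Gerber & Polyanskiy, 2024).
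- **The worst-case budget at prescribed errors.** For $\alpha,\beta\le1/8$ and $\log(1/\beta)\le n_0$, we determine up to universal constants the cost of calibrating an arbitrary $n_0$-sample test (Theorem 5). When the error exponents are large, comparable and small relative to $n_0$, a bounded number of synthetic data sets nearly preserves both exponents and the real sample size (Theorem 6).

## 2 PRELIMINARIES

**Notations.** Let $\Omega$ be a standard Borel space. Fix a candidate $\theta$. Write $P=P_s^\theta$ for its synthetic distribution and $Q=P_t$ for the target distribution. We observe independent samples $X\sim Q^n$ and $Y\sim P^N$ and test $H_0^\theta:P=Q$. P-values may be randomized. A p-value is *exact* if it is uniform on $(0,1)$ whenever $P=Q$, for every $P$. A *batch* is an unordered finite collection of observations. Logarithms are natural, $\tau$ is an independent uniform variable on $(0,1)$, and $\asymp$ denotes equality up to universal constants.

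A *score* $s(A;D)\in[-\infty,\infty]$ is any measurable function of a batch $A$ and a reference batch $D$. Large values indicate nonconformity. Examples include smoothed $f$-divergences, kernel discrepancies and the output of a pretrained judge. The score may ignore $D$.

We summarize power by the expected p-value (Dempster & Schatzoff, 1965). It is the area above the power curve, since $\mathbb E p=\int_0^1\mathbb P(p>\alpha)\,d\alpha$. It controls every level through $\mathbb P(p>\alpha)\le\mathbb Ep/\alpha$.

Suppose the score is calibrated perfectly, by unlimited simulation from $P$. With $j$ real and $l$ reference observations, the expected p-value is then
$$e_s(j,l):=\mathbb P\{s(B;D)>s(A;D)\}+\tfrac12\,\mathbb P\{s(B;D)=s(A;D)\},\tag{1}$$
where $A\sim Q^j$, $B\sim P^j$ and $D\sim P^l$ are independent. Ranking among $m$ fresh batches, as in Anonymous (2027), uses $N+mn$ generations and gives
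$$\mathbb Ep=\frac{m\,e_s(n,N)+1/2}{m+1}.\tag{2}$$

## 3 EXCHANGE-BASED CONFORMAL SCREENING FRAMEWORK

We first describe how batches are drawn from a single pool, and then how they are ranked.

### 3.1 BATCH CONSTRUCTION

Let $Z=(X,Y)$ be the pool, and let $I_0=\{1,\dots,n\}$ index its real part. A *design* $\mathcal I$ is the orbit of $I_0$ under a group $\mathcal G$ of permutations of the pool. We use two designs. In each, $I_1$ denotes a uniform element of $\mathcal I$, and $R:=|I_0\setminus I_1|$.

- In the **pooled design**, $\mathcal G$ contains all permutations. Then $\mathbb P(R=j)=\binom nj\binom Nj\big/\binom{n+N}n$.
- In the **matched design**, $N=\lambda n$. Each real observation forms a group with $\lambda$ synthetic ones, and $\mathcal G$ permutes within groups. Then $R\sim\mathrm{Bin}(n,\lambda/(\lambda+1))$.

In both cases $\mathbb ER=r_{n,N}$ and $\operatorname{Var}R\le r_{n,N}$.

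### 3.2 EXCHANGE SCREENING PROCEDURE

Two index sets $I,I'$ split the pool into four batches:
$$A=Z_{I\setminus I'},\qquad B=Z_{I'\setminus I},\qquad C=Z_{I\cap I'},\qquad D=Z_{(I\cup I')^c}.$$
A *comparator* is a measurable function $c(A,B;C,D)\in[0,1]$ satisfying
$$c(A,B;C,D)+c(B,A;C,D)=1.$$
It gives the probability that $I$ *beats* $I'$, meaning that $I$ is judged more nonconforming. A score defines a comparator: $I$ wins if $s(A;D)>s(B;D)$, and ties are broken by a fair coin.

The procedure has three steps.

1. Draw $I_1,\dots,I_m$ independently and uniformly from $\mathcal I$. Each pair among players $0,\dots,m$ plays one match, decided by the comparator with independent randomization.
2. Order the players by randomized QuickSort. Choose a uniform pivot, place the players that beat it above it and the rest below it, and recurse on both sides.
3. Let $K$ be the number of players above player $0$, and return $p^\theta=(K+\tau)/(m+1)$.

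At level $\alpha$, the candidate is retained when $p^\theta>\alpha$. The number of generations is $N$, whatever the value of $m$.

**Remark 1 (Profile-matched generation)** Validity uses only the invariance of the pool under $\mathcal G$. The matched design therefore remains exact when each group is generated from the covariates of its real respondent, under the null that the conditional response distributions agree.

## 4 THEORETICAL GUARANTEES

Section 4.1 gives validity and the power identity. Section 4.2 shows that the identity is optimal. Section 4.3 treats prescribed Type I and Type II errors. All proofs are in Appendix A.

### 4.1 FINITE-SAMPLE VALIDITY AND AN EXACT POWER IDENTITY

Given $R=j$, let $A\sim Q^j$, $B\sim P^j$, $C\sim Q^{n-j}$ and $D\sim P^{N-j}$ be independent. Define
$$\mathrm{err}(c):=\mathbb E\,[1-c(A,B;C,D)].$$
This is the error in deciding which of two batches is real, given further labeled samples from both sources.

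**Theorem 1** *For either design, every comparator and all $n,N,m\ge1$, the p-value $p^\theta$ is exact. For every $P$ and $Q$,*
$$\mathbb Ep^\theta=\frac{m\,\mathrm{err}(c)+1/2}{m+1}.$$
*In particular, for every score $s$,*
$$\mathbb Ep^\theta=\frac{m\,\mathbb E\,e_s(R,N-R)+1/2}{m+1}.\tag{3}$$

Comparing Eq. (3) with Eq. (2) shows what is paid for removing all $mn$ calibration generations. The real sample size changes from $n$ to $R$, and the reference size from $N$ to $N-R$. With $N=n$, half of the real sample is used on average. With $N=19n$, the fraction is 95%. This holds however small the p-values are.

**Corollary 2 (Simultaneous screening)** *Consider $k$ prespecified mixtures of $L$ profile-conditioned prompts, and let $m\ge k^2/(\alpha\beta)$. A total of $LN$ generations suffices to compute all $p^\theta$. The set $\Theta^*=\{\theta:p^\theta>\alpha/k\}$ has two properties.*

1. *With probability at least $1-\alpha$, it contains every candidate with $P_s^\theta=P_t$.*
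2. *With probability at least $1-\beta$, it excludes every candidate with $\mathbb Ee_s(R,N-R)\le\alpha\beta/(2k^2)$.*

If the condition in part 2 holds for all candidates at distance at least $\delta$ from the target, then with probability at least $1-\beta$ every retained candidate is within $\delta$.

### 4.2 OPTIMALITY AMONG EXACT TESTS

In this subsection we use the pooled design. A *known-null* p-value on $j$ observations may depend on $P$, and need only satisfy $\mathbb P(p\le u)\le u$ under $P^j$. Let $e^*(j)$ be the smallest expectation of such a p-value under $Q^j$.

**Theorem 3 (Optimality)** *(i) For every exact p-value $\tilde p$ based on $(X,Y)$, there is a comparator $c$ such that $\mathrm{err}(c)\le\mathbb E\tilde p$ for all $(P,Q)$ simultaneously.*

*(ii) For every $P$ and $Q$,*
$$\inf_{\tilde p\ \mathrm{exact}}\mathbb E\tilde p=\mathbb E\,e^*(R).$$
*The infimum is approached by exchange screening with the likelihood-ratio score as $m\to\infty$.*

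For a simple alternative, the optimal test is the one found by Lehmann & Stein (1949). Part (ii) identifies its performance with that of a known-null test at sample size $R$. The next result shows that a composite alternative never costs more than this reduction.

**Corollary 4** *For every class $\mathcal C$ of pairs $(P,Q)$,*
$$\inf_{\tilde p\ \mathrm{exact}}\ \sup_{\mathcal C}\mathbb E\tilde p=\inf_c\ \sup_{\mathcal C}\mathrm{err}(c).$$
*Fix $P$ and any class $\mathcal Q$ of alternatives. Let $e^*_{\mathcal Q}(j)$ be the minimax expected p-value over $\mathcal Q$ among known-null p-values on $j$ observations. Then*
$$e^*_{\mathcal Q}(n)\le\inf_{\tilde p\ \mathrm{exact}}\ \sup_{Q\in\mathcal Q}\mathbb E\tilde p\le\mathbb E\,e^*_{\mathcal Q}(R).$$

In the last display the score may be designed using $P$ and $\mathcal Q$, while validity holds under every null.

### 4.3 SCREENING POWER AT PRESCRIBED ERROR LEVELS

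The expected p-value does not separate the two kinds of error, so we now prescribe both. Write $a=\log(1/\alpha)$ and $b=\log(1/\beta)$. For a test $\phi:\Omega^{n_0}\to[0,1]$, define
$$\mathcal C(\phi)=\{(P,Q):\ \mathbb E_{P^{n_0}}\phi\le\alpha,\ \ \mathbb E_{Q^{n_0}}(1-\phi)\le\beta\}.$$
These are the pairs on which $\phi$ works. A user of $\phi$ does not know whether the actual pair is one of them.

Let $n^*(\phi)$ be the least $n$ for which some test on $n$ real and $\lambda n$ synthetic observations has Type I error at most $\alpha$ under every null $P=Q$, and Type II error at most $\beta$ throughout $\mathcal C(\phi)$.

**Theorem 5 (Worst-case calibration budget)** *Let $\lambda\ge1$ be an integer, $\alpha,\beta\in(0,1/8]$ and $b\le n_0$. Then*
$$\sup_{\Omega,\phi}n^*(\phi)\asymp n_0\Big(1+\frac a{b\log(1+\lambda)}+\frac b{a\lambda}\Big).$$
*The upper bound is attained by an exact p-value that uses $\phi$ as a black box. The lower bound holds for $\Omega=\{0,1\}$ and also applies to conservative tests.*

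Suppose that only $O(n_0)$ real observations are available. At constant $\beta$, the worst case needs a number of synthetic data sets that is polynomial in $1/\alpha$, as in a classical Monte Carlo test. When $a\asymp b$, one synthetic data set suffices. The latter regime is the natural one for screening many candidates, because both errors are then divided by $k$.

For moderate exponents, the constant-factor loss can also be removed.

**Theorem 6 (Nearly lossless calibration)** *For every $\eta\in(0,1)$ and $\Gamma\ge1$ there is an integer $\lambda=\lambda(\eta,\Gamma)$ with the following property. Suppose that $\alpha,\beta\le2^{-8/\eta}$, $1/\Gamma\le a/b\le\Gamma$ and $b\le\eta^2n_0/8$. Then for every $\phi$ there is an exact p-value, based on $n=\lceil(1+\eta)n_0\rceil$ real and $\lambda n$ synthetic observations, such that*
$$\mathbb P(p>\alpha^{1-\eta})\le\beta^{1-\eta}\qquad\text{for all }(P,Q)\in\mathcal C(\phi).$$

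Both upper bounds use a version of the procedure in which several batches are compared at once and $\phi$ is averaged over subsamples (Appendix A.4).

## 5 EXAMPLES

The values below come from closed-form expressions. We report no experiments.

### 5.1 A RESPONSE THAT THE GENERATOR NEVER GIVES

Suppose that a response has probability $\eta$ under $Q$ and zero under $P$. Let the score indicate whether a batch contains that response. Then $e_s(j,l)=\frac12(1-\eta)^j$. In the matched design, Eq. (3) converges as $m\to\infty$ to
$$\tfrac12\Big(1-\frac{\eta\lambda}{\lambda+1}\Big)^n.$$

With the same budget, fresh-batch calibration has $m\le\lambda$, so $\mathbb Ep\ge1/(2\lambda+2)$. The ordinary permutation test with this score obeys the same lower bound. Indeed, a resampled batch contains any given real observation with probability $1/(\lambda+1)$, and so ties with the real batch at least that often.

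Table 1: Expected p-values for $n=100$ and $\eta=0.3$. Perfect calibration gives $1.6\times10^{-16}$.

| $N/n$ | Fresh batches or ordinary permutation | Exchange screening ($m\to\infty$) |
|---|---|---|
| 1 | at least $0.25$ | $4.4\times10^{-8}$ |
| 4 | at least $0.10$ | $6.0\times10^{-13}$ |
| 9 | at least $0.05$ | $1.1\times10^{-14}$ |

Here the permutation test could be repaired by counting occurrences. Exchange screening needs no such knowledge of the score.

### 5.2 A GAUSSIAN SHIFT

Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\Delta,1)$ with $\Delta>0$, and score a batch by its sum. Shared observations cancel, so exchange screening is the usual permutation test. Theorem 3 gives the optimal expected p-value $\mathbb E\,\Phi(-\Delta\sqrt{R/2})$, where $\Phi$ is the standard normal distribution function. The effective sample size $r_{n,N}$ is familiar in this model. Theorem 1 extends it to every score and every pair of distributions.

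## 6 CONCLUSION

We introduced exchange screening, which calibrates any score exactly from one synthetic pool. In expected p-value, the cost of sampling the null is a reduction of the real sample from $n$ to $R$, and no exact test can improve on this for a simple alternative. At prescribed errors in the stated range, we determined the worst-case budget up to constants.

Our results count observations and do not reduce computation. Reaching level $\alpha$ still takes on the order of $1/\alpha$ score evaluations or more. The test behind Theorems 5 and 6 averages over the whole design, and its constants are not optimized. The results also do not say how to choose a good score. Efficient versions of the multi-batch test and dependent sampling remain open.

## A SUPPLEMENTARY THEORETICAL ANALYSIS

### A.1 EXPECTED RANK UNDER QUICKSORT

The next lemma is a special case of the bipartite ranking identity of Ailon & Mohri (2008). We include a proof. Write $x\to y$ when $x$ beats $y$.

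**Lemma 7** *In any tournament, the expected number of players that randomized QuickSort places above $v$ equals the number of players that beat $v$.*

**Proof of Lemma 7:** We use induction on the number of players and condition on the first pivot $u$. If $u=v$, the two counts agree.

Let $u\ne v$. The pivot is above $v$ exactly when it beats $v$. By induction, the players on the same side as $v$ contribute the correct count in expectation. A discrepancy can therefore come only from a player $w$ on the other side. It is $+1$ if $w\to u\to v$ and $v\to w$. It is $-1$ if $v\to u\to w$ and $w\to v$. Otherwise it is zero.

Each directed triangle $v\to x\to y\to v$ thus contributes $+1$ when the pivot is $y$ and $-1$ when the pivot is $x$. These pivots are equally likely, so the contributions cancel. □

### A.2 PROOF OF VALIDITY AND THE POWER IDENTITY

**Proof of Theorem 1:** Let $g$ be uniform on $\mathcal G$ and independent of everything else. Define $gZ$ by $(gZ)_{g(i)}=Z_i$. The configurations $(Z;I_0,\dots,I_m)$ and $(gZ;gI_0,\dots,gI_m)$ give the same four batches for every pair of players. They therefore give the same law for the tournament.

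Under the null, $gZ$ is independent of $g$. Hence $gI_0,\dots,gI_m$ are independent, uniform on $\mathcal I$, and independent of $gZ$. The tournament is thus exchangeable in its players. QuickSort treats players symmetrically, so $K$ is uniform on $\{0,\dots,m\}$ and $p^\theta$ is uniform on $(0,1)$.

For general $(P,Q)$, Lemma 7 gives
$$\mathbb EK=m\,\mathbb P(I_1\text{ beats }I_0).$$
Condition on $I_1$, with $|I_0\setminus I_1|=j$. The sets $I_0\setminus I_1$ and $I_0\cap I_1$ index only real observations. The sets $I_1\setminus I_0$ and $(I_0\cup I_1)^c$ index only synthetic ones. The four batches are therefore independent with laws $Q^j$, $Q^{n-j}$, $P^j$ and $P^{N-j}$, respectively.

It follows that $\mathbb P(I_1\text{ beats }I_0)=\mathrm{err}(c)$. For a score, this equals $\mathbb Ee_s(R,N-R)$ by Eq. (1). Since $\mathbb E\tau=1/2$, both identities follow. □

**Proof of Corollary 2:** Generate $N$ responses from each profile. For each $\theta$, draw $N$ independent profile labels from its mixture weights. For each label, take the next response of that profile not yet used for this $\theta$. The result has law $(P_s^\theta)^N$.

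Part 1 follows from exactness and a union bound. For a candidate in part 2, Eq. (3) gives $\mathbb Ep^\theta\le\alpha\beta/k^2$, so $\mathbb P(p^\theta>\alpha/k)\le\beta/k$. A second union bound completes the proof. □

### A.3 PROOF OF OPTIMALITY

**Proof of Theorem 3:** *(i)* Randomly reorder each sample before applying $\tilde p$. This does not change its law under any $(P,Q)$, and lets us regard it as a randomized function of two batches. For $u\in[0,1]$ and $z\in\Omega^{n+N}$, put
$$H(z)=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\mathbb P\{\tilde p(z_I,z_{I^c})\le u\}-u.$$
The function $H$ is symmetric. By exactness, it has mean zero under every $P^{n+N}$.

Fix $z$ and take $P=\sum_iw_i\delta_{z_i}$. The mean of $H$ is a homogeneous polynomial in $w$ that vanishes on the simplex, and hence vanishes identically. Its coefficient of $w_1\cdots w_{n+N}$ is $(n+N)!\,H(z)$. Thus $H(z)=0$. In other words, for every fixed pool, $\tilde p$ is uniform when evaluated at a uniform index set.

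Now let $I$ beat $I'$ when
$$\tilde p(A\cup C,\,B\cup D)<\tilde p(B\cup C,\,A\cup D),$$
with independent randomization on the two sides and ties broken fairly. Unions count multiplicity. This defines a comparator, and
$$\mathrm{err}(c)\le\mathbb P\{\tilde p(Z_{I_1},Z_{I_1^c})\le\tilde p(X,Y)\}=\mathbb E\tilde p(X,Y).$$
The equality follows by conditioning on $Z$ and $\tilde p(X,Y)$.

*(ii)* Let $\mu_j=Q^j\otimes P^j$ and $\mu_j'=P^j\otimes Q^j$, and set $d_j=\frac12\int\min(d\mu_j,d\mu_j')$. Condition on $R=j$ and on $(C,D)$, which is independent of $(A,B)$. By antisymmetry, the error of any comparator is
$$\tfrac12\Big[\int(1-c)\,d\mu_j+\int c\,d\mu_j'\Big]\ge d_j.\tag{4}$$
Equality holds for the comparator given by the likelihood-ratio score. Together with part (i) and Theorem 1, this shows that $\inf\mathbb E\tilde p=\mathbb Ed_R$.

It remains to check that $e^*(j)=d_j$. Given a known-null p-value $p_j$, declare the batch with the smaller p-value the winner, using random reordering and fair tie-breaking as above. The error of this comparator is at most
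$$\mathbb P\{p_j(B)\le p_j(A)\}\le\mathbb Ep_j(A).\tag{5}$$
Eq. (4) then gives $e^*(j)\ge d_j$. By Eq. (1), the perfectly calibrated likelihood-ratio p-value attains $d_j$. □

**Proof of Corollary 4:** The first identity follows from Theorem 3(i) and from Theorem 1 as $m\to\infty$.

For the lower bound in the second claim, simulate $Y$ from $P$. This turns any exact p-value into a known-null p-value on $n$ observations. For the upper bound, choose a nearly minimax $p_j$ for each $j\le n$ and use the comparator in Eq. (5). Its error at any $Q\in\mathcal Q$ is at most $\mathbb Ee^*_{\mathcal Q}(R)$ plus an arbitrarily small amount. □

### A.4 THE MULTI-BATCH TEST

We first prove a hypercontractive inequality for random deletion. The induction is that of Bonami (1970). Related inequalities for one-sided noise appear in Lifshitz (2020).

**Lemma 8** *Let $q\ge2$ be an integer, $0<v\le1/2$ and $0<u\le v^q/2$. Let $S$ contain each element of $\{1,\dots,n\}$ independently with probability $1-u$. Let $U$ keep each element of $S$ independently with probability $(1-v)/(1-u)$. For every nonnegative function $F$ of $U$, the function $TF(S)=\mathbb E[F(U)\mid S]$ satisfies*
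$$\|TF\|_q\le\|F\|_2.$$

**Proof of Lemma 8:** First take $n=1$, and normalize so that $\mathbb EF(U)=1$. Put $h=(1-v)/v\ge1$ and $F(\varnothing)=1+t$. Then $|t|\le h$ and $\mathbb EF^2=1+t^2/h$.

We have $TF=1+t\xi$, where $\xi=1$ with probability $u$ and $\xi=-u/(1-u)$ otherwise. Hence $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2=u/(1-u)\le v^q$. Since $1+h=1/v$,
$$\mathbb E(1+t\xi)^q\le1+v^q\sum_{j\ge2}\binom qj|t|^j\le1+v^q\,\frac{t^2}{h^2}(1+h)^q=1+\frac{t^2}{h^2}\le\Big(1+\frac{t^2}h\Big)^{q/2}.$$

For general $n$, separate the first coordinate from the others, which we mark with primes. The one-coordinate case, Minkowski's inequality and induction give
$$\|TF\|_q\le\big\|\,\|T'F\|_{L^2(U_1)}\big\|_{L^q(S')}\le\big\|\,\|T'F\|_{L^q(S')}\big\|_{L^2(U_1)}\le\|F\|_2.\qquad\square$$

**Proposition 9** *Let $M,q\ge2$ be integers, $0<v\le1/2$, and let $\lambda\ge2Mv^{-q}$ be an integer. For every test $\phi$ on $n_1$ observations and every $n$, there is an exact p-value based on $n$ real and $\lambda n$ synthetic observations with the following property. Suppose that $\phi$ has errors at most $(\alpha_0,\beta_0)$ on $(P,Q)$, and put*
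$$\beta_1=\beta_0+\mathbb P\{\mathrm{Bin}(n,1-v)<n_1\}.$$
*Then for all $x,\gamma\in(0,1)$,*
$$\mathbb P(p>x)\le\gamma+\frac M{x^{M-1}}\Big[\Big(\frac{4\beta_1}\gamma\Big)^{q/2}+(2\alpha_0)^{M-1}\Big].\tag{6}$$

**Proof of Proposition 9:** Use the matched design. Put $u=1-(\lambda/(\lambda+1))^{M-1}$, so that $u\le M/\lambda\le v^q/2$.

*Construction.* For a batch $A$, keep each observation independently with probability $(1-v)/(1-u)$. If at least $n_1$ observations remain, apply $\phi$ to a uniformly chosen ordered subsample of size $n_1$. Otherwise output $0$. Let $s(A)$ be the expected output.

Given $M$ index sets, the *private part* of each consists of its indices that belong to none of the others. Score each private part by $s$, and eliminate the set with the lowest score, breaking ties uniformly. Let $\ell(I)$ be the probability, given $Z$, that $I$ is eliminated when it meets $M-1$ independent uniform opponents. Define
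$$p=\frac{\#\{I:\ell(I)<\ell(I_0)\}+\tau\,\#\{I:\ell(I)=\ell(I_0)\}}{|\mathcal I|}.$$
The function $\ell$ is equivariant under $\mathcal G$. The symmetrization in the proof of Theorem 1 therefore shows that $p$ is exact.

*Bounding $p$ by $\ell$.* Let $\mathcal W=\{I:\ell(I)\le\ell(I_0)\}$ and $w=|\mathcal W|/|\mathcal I|$. Then $p\le w$ and $w>0$. Draw $M$ independent uniform index sets. With probability $w^M$ they all lie in $\mathcal W$, and then so does the eliminated one. By symmetry, the eliminated set lies in $\mathcal W$ with probability at most $Mw\,\ell(I_0)$. Hence
$$p^{M-1}\le w^{M-1}\le M\ell(I_0).\tag{7}$$

*Bounding $\ell(I_0)$.* The real set can be eliminated only if its score is at most $1/2$ or all opponents score at least $1/2$.

The private parts of the opponents are disjoint and purely synthetic. Given the index sets, their scores are independent, each with mean at most $\alpha_0$. The second event thus has probability at most $(2\alpha_0)^{M-1}$.

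The private part $S$ of $I_0$ contains each real index independently with probability $1-u$. Fix $X$. Let $F(U)$ be one minus the expected output when $X_U$ is the thinned batch. Then $0\le F\le1$ and $1-s(X_S)=TF(S)$. Put $\bar F(X)=\mathbb E[F(U)\mid X]$. Lemma 8 and Markov's inequality give
$$\mathbb P\{s(X_S)\le1/2\mid X\}\le2^q\|F\|_2^q\le(4\bar F(X))^{q/2}.$$

Since $|U|\sim\mathrm{Bin}(n,1-v)$ is independent of $X$, we have $\mathbb E\bar F(X)\le\beta_1$. The event $E=\{\bar F(X)\le\beta_1/\gamma\}$ therefore fails with probability at most $\gamma$, and
$$\mathbb E[\ell(I_0)\mathbf 1_E]\le(4\beta_1/\gamma)^{q/2}+(2\alpha_0)^{M-1}.$$
Combining this with Eq. (7) and Markov's inequality proves Eq. (6). □

### A.5 PROOF OF THE UPPER BOUNDS

**Proof of Theorem 5 (upper bound):** Let $J\ge4$ be an integer. Run $\phi$ independently on $6J-1$ disjoint blocks and take the majority decision. On $\mathcal C(\phi)$, the Type I error is at most $2^{6J}\alpha^{3J}\le\alpha^J$, and likewise the Type II error is at most $\beta^J$. Regard this as a test on $n_1=6Jn_0$ observations.

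Apply Proposition 9 with $v=1/2$, with $n'=4n_1$ real observations, and with $16\lambda$ in place of $\lambda$. The required data are available when $n=16n'$. Hoeffding's inequality and $b\le n_0$ give
$$\mathbb P\{\mathrm{Bin}(n',1/2)<n_1\}\le e^{-3Jn_0}\le\beta^J.$$
Thus $\beta_1\le2\beta^J$.

Take $x=\alpha$ and $\gamma=\beta/2$. Then $4\beta_1/\gamma\le\beta^{J-3}$. Using $M\le2^{M-1}\le\alpha^{-(M-1)}$ and $2\alpha^J\le\alpha^{J-1}$, Eq. (6) gives
$$\mathbb P(p>\alpha)\le\frac\beta2+e^{2(M-1)a-(J-3)qb/2}+e^{-(J-3)(M-1)a}.$$
The right side is at most $\beta/2+2\beta^2\le\beta$ provided that
$$(J-3)qb/2\ge2(M-1)a+2b,\qquad(J-3)(M-1)a\ge2b.\tag{8}$$
Proposition 9 also requires $M2^q\le8\lambda$. We choose the parameters in two cases.

- If $a\ge b$, take $M=2$ and $q=\lfloor\log_2\lambda\rfloor+2\ge\log_2(1+\lambda)$. Eq. (8) holds once $J-3\ge\max\{2,\,8a/(qb)\}$.
- If $a<b$, take $q=2$ and $M-1=\min\{\lambda,\lceil b/a\rceil\}$. Then $(M-1)a\le2b$, and Eq. (8) holds once $J-3\ge\max\{6,\,2b/(a\lambda)\}$.

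In both cases $M2^q\le8\lambda$. With the smallest admissible $J$, the size $n=384Jn_0$ has the claimed order. □

**Proof of Theorem 6:** Apply Proposition 9 to $\phi$ itself, with
$$v=\frac\eta4,\qquad M-1=\Big\lceil\frac{4b}{\eta a}\Big\rceil,\qquad q=\Big\lceil\frac{24}{\eta^2}+\frac{4a}{\eta b}\Big\rceil.$$
Both $M$ and $q$ are bounded in terms of $\eta$ and $\Gamma$. A single $\lambda(\eta,\Gamma)$ therefore satisfies $\lambda\ge2Mv^{-q}$.

Since $1-v-n_0/n\ge\eta/4$, Hoeffding's inequality gives $\beta_1\le\beta+e^{-\eta^2n_0/8}\le2\beta$. Take $x=\alpha^{1-\eta}$ and $\gamma=\beta^{1-\eta}/2$. The assumption $\alpha^{\eta/2},\beta^{\eta/2}\le1/16$ yields
$$4\beta_1/\gamma\le\beta^{\eta/2},\qquad Mx^{-(M-1)}\le(2/x)^{M-1}\le\alpha^{-(M-1)}.$$
As $(M-1)a\le4b/\eta+a$ and $\eta qb/4\ge6b/\eta+a$, we obtain
$$Mx^{-(M-1)}(4\beta_1/\gamma)^{q/2}\le e^{(M-1)a-\eta qb/4}\le\beta^2.$$
Also,
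$$Mx^{-(M-1)}(2\alpha)^{M-1}\le(4\alpha^\eta)^{M-1}\le\alpha^{\eta(M-1)/2}\le\beta^2.$$
Eq. (6) now gives $\mathbb P(p>x)\le\beta^{1-\eta}/2+2\beta^2\le\beta^{1-\eta}$. □

### A.6 PROOF OF THE LOWER BOUND

**Proof of Theorem 5 (lower bound):** Let $\Omega=\{0,1\}$. Consider any test on $n$ real and $\lambda n$ synthetic observations that meets the requirements defining $n^*(\phi)$. Validity under $P=Q=\delta_0$ forces it to accept the all-zero pool with probability at least $1-\alpha\ge7/8$.

First let $\phi$ reject when it sees a $1$. Take $P=\delta_0$ and $Q=\mathrm{Ber}(\eta)$ with $\eta=1-e^{-b/n_0}\le b/n_0$. This pair lies in $\mathcal C(\phi)$. The pool is all zero with probability $e^{-bn/n_0}$, so $\frac78e^{-bn/n_0}\le e^{-b}$. Since $b\ge\log8$,
$$n\ge n_0/2.\tag{9}$$

Compare the same pair with the null in which both distributions are $\mathrm{Ber}(\eta')$, where $\eta'=\eta/(1+\lambda)$. The Kullback–Leibler divergence of the alternative pool from the null pool is
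$$n\Big[\eta\log(1+\lambda)+(1-\eta)\log\frac{1-\eta}{1-\eta'}+\lambda\log\frac1{1-\eta'}\Big].$$
The second term in brackets is nonpositive. The third is at most $\lambda\eta'/(1-\eta')\le\eta$. The divergence is therefore at most $3n\eta\log(1+\lambda)$. By data processing through the test, it is at least $(1-\beta)a-\log2\ge a/2$. Hence
$$n\ge\frac{n_0\,a}{6\,b\log(1+\lambda)}.\tag{10}$$

Finally, let $\phi$ reject when it sees no $1$. Take $Q=\delta_0$ and $P=\mathrm{Ber}(1-e^{-a/n_0})$, which again gives a pair in $\mathcal C(\phi)$. The pool is all zero with probability $e^{-a\lambda n/n_0}$, so $\frac78e^{-a\lambda n/n_0}\le e^{-b}$. Hence
$$n\ge\frac{n_0\,b}{2a\lambda}.\tag{11}$$

The supremum over $\phi$ is at least the largest of the bounds in Eqs. (9)–(11), and thus at least one third of their sum. □

## B ALGORITHMS AND COMPLEXITY

Computing $K$ requires only the branch of QuickSort that contains player $0$.

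**Algorithm 1** Exchange screening of one candidate

1. Generate $N$ synthetic observations and draw $I_1,\dots,I_m$. Set $V=\{0,\dots,m\}$ and $K=0$.
2. Choose a uniform pivot $u\in V$ and compare it with every other member of $V$. Let $V^+$ be those that beat it and $V^-$ those that lose to it.
3. If $0\in V^+$, set $V=V^+$ and return to step 2.
4. If $0\in V^-$, add $|V^+|+1$ to $K$, set $V=V^-$ and return to step 2.
5. Otherwise $u=0$. Add $|V^+|$ to $K$ and output $p^\theta=(K+\tau)/(m+1)$.

**Computational complexity.** In any tournament, at most $2d+1$ players have at most $d$ losses, and the same holds for wins. A uniform pivot therefore shrinks $V$ by a constant factor with probability bounded away from zero. Algorithm 1 thus makes $O(m)$ comparisons in expectation, in addition to its $N$ generations.
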